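# Achieving Exactly Representative Data from Convex Hull Feasible Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data sources with unknown group compositions can be mixed into a target composition when the target lies in the convex hull of their compositions. Earlier work tests this condition or matches the target approximately. We show that the target can be matched exactly. If it lies at depth $\rho$ inside the hull of $k$ sources, a curator can collect an infinite stream whose group labels are exactly independent draws from the target, without rejecting or reordering any record. The whole cost is an opening pilot sample of size $O(k\rho^{-2}\log(k/(\rho\delta)))$ and, over all later time, at most $\delta$ further pilot draws in expectation. For $\delta\le\rho/k$ this pilot size has the optimal order, even among policies allowed total variation error $\delta$.

## 1 Introduction

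Training data often come from sources, such as schools, clinics or advertising channels, whose demographic make-up is not known beforehand. Niss, Sun and Tewari (2022) observed that such sources can be mixed into a target composition $x$ precisely when $x$ lies in the convex hull of their compositions, and they gave policies that test this condition. A positive answer still leaves the curator with the task of collecting the data, and the correct mixture weights remain unknown. Weights estimated from $n$ draws are typically off by order $n^{-1/2}$. The resulting bias becomes visible once the data set is much larger than $n$.

One remedy is to collect too much and throw away the surplus. The outreach example of Niss et al. shows why this is not always possible: an agency that advertises a service must serve whoever responds, in order of arrival. Another remedy is to steer toward whichever group is behind. That repairs the totals, but it makes each label depend on the earlier ones in a way that varies with the unknown sources.

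The ideal is a stream whose labels are independent with law exactly $x$. No audit of the labels, however long, could then tell the stream from a random sample of the target population, and every guarantee proved for i.i.d. labels would apply unchanged. This looks out of reach, since no finite amount of data determines the weights. We show that it is attainable, and that only finitely many draws ever need to be set aside.

The policy keeps a table of past labels. It selects a random cell in such a way that the label in that cell has law exactly $x$, given the table. It then overwrites the cell with a fresh draw from the same source. The overwritten labels are i.i.d. by construction, and running time backward exchanges them with the fresh labels. The overwritten labels also turn out to form a new pilot sample, independent of everything collected so far.

**Contributions.** We introduce the exact collection problem and solve it for any number of groups and sources (Theorem 3). We prove a lower bound that matches at high confidence and is within a logarithmic factor otherwise (Theorem 1). We show that exactness requires a known margin, the option of a late pilot draw, and randomization (Theorem 2). The target may change adaptively, which keeps group counts within $O(1/\rho)$ of their quotas at any data set size (Corollary 4). We also treat overlapping attributes (Theorem 5) and an unknown margin (Theorem 6).

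### 1.1 Related Work

#### 1.1.1 Fair Sampling

Nargesian, Asudeh and Jagadish (2021) fill group quotas from several sources and discard the excess. Borza et al. (2024) cast multi-site collection as a bandit problem with concave reward. In that framework the average composition approaches the target at rate $\tilde O(T^{-1/2})$ after $T$ draws (Agrawal and Devanur, 2014). These guarantees concern totals rather than the law of the data.

The closest exactness result we know is that of Jiang et al. (2026), who obtain a prescribed attribute law from one unknown source by selecting among its outputs. Unless the source already matches the target, such selection discards a number of draws proportional to $T$. Biased-coin designs (Efron, 1971; McNulty and Raban, 2026) keep counts balanced, but assume that the designer sets the group probabilities directly. Theorem 3 provides that ability, for targets inside the hull, when the sources are unknown.

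#### 1.1.2 Bandit Pure Exploration

The one-dimensional feasibility test was solved asymptotically by Qiao and Tewari (2023), building on Kaufmann, Koolen and Garivier (2018). Gangrade et al. (2024) test the feasibility of linear programs and point out the cost of searching for one useful action. Our lower bound also hides one useful source among many. These works end with a verdict and do not control the law of data collected afterward.

#### 1.1.3 Exact Simulation and Time Reversal

Choosing a single source with exactly correct probabilities is a Bernoulli factory problem (Keane and O'Brien, 1994; Nacu and Peres, 2005; Paes Leme and Schneider, 2022; Paes Leme and Niazadeh, 2026). Calling a factory afresh for every record costs a number of pilot draws linear in $T$. Our selection routine borrows from this literature the device of passing a residual on to later rounds. It controls the residual by steering in the manner of Blackwell (1956).

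Identifying the law of an output process by reversing time is the standard proof of Burke's theorem on queues (Burke, 1956; Kelly, 1979). Vovk (2002) uses a backward argument to show that the errors of conformal predictors are independent. What is new here is a reversible process that can be run with unknown sources and that supplies its own pilot data.

## 2 General Problem Definition

An *instance* consists of $k\ge2$ sources. Source $i$ gives independent draws from an unknown law $\nu_i$ with mean $\mu_i$. All draws lie in a known Borel subset $\mathcal Y$ of the Euclidean unit ball of $\mathbb R^d$. Let $V\neq\{0\}$ be the linear space parallel to the affine hull of $\mathcal Y$. A *target* is a point of the convex hull of $\mathcal Y$.

In the *multinomial* setting $\mathcal Y$ is the standard basis, and we identify a draw with its group label in $[d]$. A target $x$ is then a law on the groups, and $x(g)$ is the share of group $g$. The case $d=2$ is the *Bernoulli* setting.

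### 2.1 Feasibility and Margin

**Definition 2.1 (Margin).** The margin of a target $x$ is
$$m(x)=\min_{u\in V,\ \|u\|=1}\ \max_{i\in[k]}\ \langle u,\mu_i-x\rangle .$$

The target is infeasible if and only if $m(x)<0$. For $\rho>0$, we have $m(x)\ge\rho$ if and only if the hull of the $\mu_i$ contains $x+v$ for every $v\in V$ with $\|v\|\le\rho$. The margin is the population version of the statistic in the stopping rules of Niss et al.

### 2.2 Collection Policy

At each step a *collection policy* uses its past observations and its own randomness to choose a source. **Before seeing the draw**, it declares the draw either *pilot* or *kept*. On the instances for which it is designed, it must make infinitely many kept draws almost surely.

The kept draws, in the order made, form the *stream* $Y_1,Y_2,\dots$. The *sample complexity* $\tau$ is the total number of pilot draws over all time.

**Definition 2.2 (Exact policy).** In the multinomial setting, a policy is *exact* on an instance if $Y_1,Y_2,\dots$ are independent with law $x$.

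## 3 Multinomial Exact Sampling

### 3.1 Sample Complexity Lower Bounds

Our first bound holds even for policies that are only approximately exact.

**Theorem 1 (Pilot size).** *There is an absolute constant $\delta_0>0$ with the following property. For every target $x$ with positive coordinates there exist $\rho_0>0$ and $c>0$, with $c$ depending only on $x(1)$ and $x(2)$, such that the following holds for $k\ge d$, $\rho\le\rho_0$ and $\delta\le\delta_0$.*

*Suppose that on every instance with $m(x)\ge\rho$, a policy satisfies $P(\tau>n)\le\delta$ and the law of its stream is within total variation distance $\delta$ of the i.i.d. law. Then*
$$n\ \ge\ c\,\frac{k-d+2}{\rho^2}\log\frac1\delta .$$

Taking $\delta=\delta_0$ and applying Markov's inequality shows that an exact policy also has worst-case $E[\tau]=\Omega((k-d+2)/\rho^2)$.

The policy of Section 3.2 takes a margin as input, reserves the right to make late pilot draws, and is randomized. None of these features can be removed.

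**Theorem 2 (Necessary features).** *Let $k=d=2$ and $x=(1/2,1/2)$.*

1. *No policy is exact on all instances with $m(x)>0$.*
2. *No policy that is exact on all instances with $m(x)\ge1/10$ almost surely makes all its pilot draws before its first kept draw.*
3. *No deterministic policy is exact with $\tau<\infty$ almost surely on all instances with $m(x)\ge1/10$.*

Both theorems are proved in Appendix A.1.

### 3.2 Sampling Policy

**Notation.** A *table* is an array $X=(X_{i,j})$ with rows $i\in[k]$ and columns $j\ge1$. A *cell* is a pair $\ell=(i,j)$. We write $M$ for the law under which the entries are independent and $X_{i,j}\sim\nu_i$.

The policy holds only finitely many entries at any time. When it reads an entry that has not yet been revealed, it obtains that entry by a pilot draw from the source of its row.

Given $\rho\in(0,1]$ and $\delta\in(0,1/2]$, set
$$\alpha=\frac{\rho}{500},\qquad \beta=\frac{\rho^2}{2^{18}},\qquad K=\Big\lceil\frac{32k}{\rho}\Big\rceil,\qquad N=\Big\lceil\frac4\beta\log\frac{36k^2K}{\beta^3\delta}\Big\rceil .$$

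#### 3.2.1 Select

The first routine picks a cell. It moves through the columns and gives some probability to one cell in each. The vector $s_j$ records the imbalance created so far, and the next row is chosen to reduce it. The steps shrink as $s_j$ approaches the unit sphere, so $s_j$ never leaves the unit ball.

> **Algorithm 1: Select$(X,x)$**
>
> Set $s_1=0$. For $j=1,2,\dots$:
>
> 1. Let $\hat\mu_{i,j-1}$ be the average of the first $j-1$ entries of row $i$, with $\hat\mu_{i,0}=0$.
> 2. With probability $\rho/8$, choose $I_j$ uniformly from $[k]$. Otherwise let $I_j=\arg\min_i\langle s_j,\hat\mu_{i,j-1}\rangle$, breaking ties by index.
> 3. Read column $j$.
> 4. Put $h_j=1-\|s_j\|^2$ and $\lambda_j=\alpha\rho h_j/4$. With probability $\lambda_j/(1+\lambda_j)$, return the cell $(I_j,j)$.
> 5. Set $s_{j+1}=(1+\lambda_j)s_j+\alpha h_j(X_{I_j,j}-x)$.

Two properties matter (Lemma A.1). The probability of selecting a cell does not depend on the entry in that cell. Yet for almost every table, the selected entry has mean exactly $x$.

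#### 3.2.2 Replace and Recycle

We allow a different target $x_t$ for each kept draw. Exact collection is the case $x_t=x$ for all $t$.

> **Algorithm 2: Replace and Recycle**
>
> Reveal the first $N$ columns of a table $X$ by pilot draws. For epochs $r=0,1,2,\dots$:
>
> 1. Start with an empty stack for each source.
> 2. Repeat the following *replacement step* $2^rKN$ times, where $t$ is the index of the next kept draw.
>    - Let $(i,j)=\text{Select}(X,x_t)$.
>    - Make a kept draw $Y_t$ from source $i$.
>    - Push the old entry $X_{i,j}$ onto stack $i$, and set $X_{i,j}=Y_t$.
> 3. Replace $X$ by a new table. Its row $i$ is stack $i$, read from the most recent entry to the oldest, followed by unrevealed entries.

The table holds only copies of labels, so overwriting a cell removes nothing from the stream. The reversed order in step 3 is what makes the new table independent of the labels collected so far.

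### 3.3 Sample Complexity Upper Bounds

**Theorem 3 (Exact collection).** *In the multinomial setting, let each target $x_t$ be a function of $Y_1,\dots,Y_{t-1}$, all of whose values have margin at least $\rho$. Then Algorithm 2 satisfies*
$$P(Y_t=g\mid Y_1,\dots,Y_{t-1})=x_t(g)\qquad\text{for all } t\ge1,\ g\in[d].$$
*In particular, with a fixed target $x$ it is exact on every instance with $m(x)\ge\rho$. Its opening pilot has size*
$$kN=O\Big(\frac{k}{\rho^2}\log\frac{k}{\rho\delta}\Big),$$
*with an absolute implied constant, and $E[\tau-kN]\le\delta$.*

Exactness holds for every $\delta$. That parameter only bounds the chance that any pilot draw is needed after collection begins.

For each fixed target with positive coordinates, small $\rho$ and $\delta\le\rho/k$, Theorems 1 and 3 give the optimal pilot size:
$$\Theta\Big(\frac{k}{\rho^2}\log\frac1\delta\Big).$$
The constants are uniform in $d$ when $k\ge2d$ and, for example, $x(1)=x(2)=1/4$. Each kept draw takes $O(kd\rho^{-2}\log(k/\rho))$ arithmetic operations in expectation.

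Adaptive targets can also give tighter balance than i.i.d. sampling. Let $S_t=\sum_{s\le t}(Y_s-x)$ be the difference between the group counts and their quotas.

**Corollary 4 (Quotas).** *Suppose $m(x)\ge2\rho$. Run Algorithm 2 with $x_t=x-\rho S_{t-1}/\|S_{t-1}\|$, taking $x_t=x$ when $S_{t-1}=0$. Then for all $t$ and all $z>0$,*
$$P(\|S_t\|>z)\le7e^{-\rho z/8}.$$

The proofs are in Appendix A.2.

## 4 General Exact Sampling

### 4.1 Overlapping Attributes

The same policy applies to arbitrary bounded observations.

**Theorem 5 (General sources).** *For any $\mathcal Y$ and any deterministic targets $x_t$ with $m(x_t)\ge\rho$, Algorithm 2 satisfies $E[\tau-kN]\le\delta$ and*
$$E[Y_t\mid Y_{t+1},Y_{t+2},\dots]=x_t\qquad\text{for all } t.$$

Suppose that each record has $A$ categorical attributes and that the curator prescribes only their marginals. Encode a record by concatenating its $A$ indicator vectors and dividing by $\sqrt A$. By Theorem 5, the value of an attribute at time $t$ has its prescribed law given all later records. So the sequence of values of each attribute is exactly i.i.d. The margin is needed only in the space of marginals, whose dimension grows with the sum of the numbers of categories rather than their product.

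### 4.2 Unknown Margin

By Theorem 2, a curator with no bound on the margin must accept some probability of error. All of that error can be confined to an initial feasibility test.

For $r=1,2,\dots$, bring every source up to $2^r$ pilot draws. Let $\hat m_r$ be the margin of $x$ computed from the empirical means, and put
$$B_r=2^{-r/2}\Big(1+\sqrt{2\log(2^{r+1}k/\delta)}\Big).$$
Stop when $|\hat m_r|>2B_r$. If $\hat m_r<0$, report *infeasible*. Otherwise report *feasible* and run Algorithm 2 on fresh draws, with parameters $\rho=\hat m_r-B_r$ and $\delta/2$.

**Theorem 6 (Test, then collect exactly).** *Consider a multinomial instance with $m=m(x)\ne0$. There is an event $G$, depending only on the draws used for the test, with $P(G)\ge1-\delta/2$, on which the report is correct. If $m>0$, then conditionally on $G$ the stream is exactly i.i.d. with law $x$. With probability at least $1-\delta$, no pilot draw follows a kept draw and*
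$$\tau=O\Big(\frac{k}{m^2}\log\frac{k}{|m|\delta}\Big).$$

Exact collection therefore adds only a constant factor to the bound for this uniform feasibility test.

## 5 Summary and Discussion

A target strictly inside the convex hull of the sources can be reproduced exactly and indefinitely, at a finite total cost. At high confidence, that cost has the same order as the cost of reproducing it approximately.

The guarantee concerns the attributes on which the target is set. It does not hold conditionally on the source of each record. If the remaining features have the same law at every source given the group, then the complete records are i.i.d. as well.

There are other limitations. A positive margin requires $k\ge d$ in the multinomial setting. Our constants are large, and we have not tried to optimize them. The test of Section 4.2 involves the nonconvex minimization noted by Niss et al., although Algorithm 2 does not.

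Two questions remain open. The first is whether the factor $\log(k/\rho)$ is needed when $\delta$ is constant. The second is how closely an exact policy can approach the cheapest feasible mixture when sources have different costs.

## References

- Agrawal, S. and Devanur, N. (2014). Bandits with concave rewards and convex knapsacks. *EC*.
- Blackwell, D. (1956). An analog of the minimax theorem for vector payoffs. *Pacific J. Math.* 6.
- Borza, V., Estornell, A., Ho, C.-J., Malin, B. and Vorobeychik, Y. (2024). Dataset representativeness and downstream task fairness. arXiv:2407.00170.
- Burke, P. (1956). The output of a queuing system. *Operations Research* 4.
- Efron, B. (1971). Forcing a sequential experiment to be balanced. *Biometrika* 58.
- Gangrade, A., Gopalan, A., Saligrama, V. and Scott, C. (2024). Testing the feasibility of linear programs with bandit feedback. arXiv:2406.15648.
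- Hajek, B. (1982). Hitting-time and occupation-time bounds implied by drift analysis with applications. *Adv. Appl. Probab.* 14.
- Jiang, K., Austern, M., Dobriban, E. and Klusowski, J. (2026). Statistical attribute alignment for black-box generative AI via output post-processing. arXiv:2609.31607.
- Kaufmann, E., Cappé, O. and Garivier, A. (2016). On the complexity of best-arm identification in multi-armed bandit models. *JMLR* 17.
- Kaufmann, E., Koolen, W. and Garivier, A. (2018). Sequential test for the lowest mean: from Thompson to Murphy sampling. *NeurIPS*.
- Keane, M. and O'Brien, G. (1994). A Bernoulli factory. *ACM Trans. Model. Comput. Simul.* 4.
- Kelly, F. (1979). *Reversibility and Stochastic Networks*. Wiley.
- McNulty, Z. and Raban, D. (2026). Self-balancing sequential sampling: fast convergence with controlled predictability. arXiv:2607.20818.
- Nacu, Ş. and Peres, Y. (2005). Fast simulation of new coins from old. *Ann. Appl. Probab.* 15.
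- Nargesian, F., Asudeh, A. and Jagadish, H. V. (2021). Tailoring data source distributions for fairness-aware data integration. *Proc. VLDB Endow.* 14.
- Niss, L., Sun, Y. and Tewari, A. (2022). Achieving representative data via convex hull feasibility sampling algorithms. arXiv:2204.06664.
- Paes Leme, R. and Niazadeh, R. (2026). Combinatorial Bernoulli factories with polynomially many coins. arXiv:2611.17223.
- Paes Leme, R. and Schneider, J. (2022). Multiparameter Bernoulli factories. arXiv:2202.07216.
- Qiao, G. and Tewari, A. (2023). An asymptotically optimal algorithm for the convex hull membership problem. arXiv:2302.02033.
- Vovk, V. (2002). On-line confidence machines are well-calibrated. *FOCS*.

## Appendix A: Proofs

### A.1 Lower Bounds

Write $D(p\|q)$ for the Kullback–Leibler divergence between Bernoulli laws. We use the following standard inequality (Kaufmann, Cappé and Garivier, 2016, Lemma 1). Suppose two instances $\nu,\nu'$ differ only at source $i$, and an adaptive experiment with a bounded number of draws takes $N_i$ of them from that source. Then every event $A$ determined by the experiment satisfies
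$$E_\nu[N_i]\,\mathrm{KL}(\nu_i\|\nu_i')\ \ge\ D\big(P_\nu(A)\,\|\,P_{\nu'}(A)\big)\ \ge\ P_\nu(A)\log\frac1{P_{\nu'}(A)}-\log2. \tag{A.1}$$

**Proof of Theorem 1.** Put
$$\sigma=x(1)+x(2),\qquad b=x(1)/\sigma,\qquad a=2\rho/\sigma,\qquad k'=k-d+2\ge2.$$

*The instances.* The last $d-2$ sources are point masses on groups $3,\dots,d$. The first $k'$ sources produce only groups 1 and 2, and we call their draws *informative*. In instance $0$, each of these sources produces group 1 with probability $b-10a$. Instance $i\in[k']$ is the same except that source $i$ produces group 1 with probability $b+a$. Write $P_i$ for probabilities under instance $i$.

For small $\rho$, every instance $i\ge1$ has margin at least $\rho$. Indeed, if $v\in V$ and $\|v\|\le\rho$, then $x+v$ has positive coordinates and
$$\left|\frac{x(1)+v(1)}{\sigma+v(1)+v(2)}-b\right|=\frac{|(1-b)v(1)-bv(2)|}{\sigma+v(1)+v(2)}\le\frac{\rho}{\sigma/2}=a.$$
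So $x+v$ is a mixture of the sources.

Let $\kappa=D(b-10a\|b)$ and $\kappa'=D(b-10a\|b+a)$. For fixed $u\neq w$, we have $D(b+ua\|b+wa)\sim(u-w)^2a^2/(2b(1-b))$ as $a\to0$. We may therefore choose $\rho_0$ so that $\kappa\le1$, $\kappa'\le61a^2/(b(1-b))$, and
$$\kappa'\le\tfrac54\kappa,\qquad D(b-9a\|b)\ge\tfrac45\kappa,\qquad D(b-9a\|b-10a)\ge\tfrac1{200}\kappa .$$

*The event.* Let $\Lambda=\log(1/\delta)$ and $T=\lceil5\Lambda/(4\kappa)\rceil$. Let $A^c$ be the event that the policy makes $T$ informative kept draws before requesting more than $n$ pilot draws, and that the fraction of group 1 among these $T$ draws exceeds $b-9a$.

Under $P_0$, the informative kept draws are i.i.d. whichever sources are chosen. The Chernoff bound gives
$$P_0(A^c)\le e^{-T\kappa/200}\le\delta^{1/160}.$$

On $A$, one of three things happens: $\tau>n$; the stream has fewer than $T$ labels in $\{1,2\}$; or the fraction of group 1 among the first $T$ such labels is at most $b-9a$. For $i\ge1$, the hypotheses and the Chernoff bound therefore give
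$$P_i(A)\le2\delta+e^{-4T\kappa/5}\le3\delta .$$

*The comparison.* The event $A$ is determined by the policy's randomness and at most $n+T$ informative draws, since all other draws are deterministic. Under $P_0$, some source $i\in[k']$ receives at most $(n+T)/k'$ of these draws in expectation. By (A.1),
$$\frac{(n+T)\kappa'}{k'}\ \ge\ (1-\delta^{1/160})\log\frac1{3\delta}-\log2\ \ge\ \frac{29}{32}\Lambda+1,$$
where the last step holds for all $\delta$ below an absolute constant $\delta_0$. On the other hand, $T\kappa'/k'\le\frac58T\kappa\le\frac{25}{32}\Lambda+1$. Hence $n\ge k'\Lambda/(8\kappa')$, and the bound on $\kappa'$ finishes the proof. ∎

**Proof of Theorem 2.** Describe an instance by the probabilities $(p_1,p_2)$ of group 1. The probability of a finite history is a factor depending only on the policy, times a monomial in $p_1,1-p_1,p_2,1-p_2$.

*Part 1.* On the instance $(3/4,1/2-\epsilon)$, exactness forces the first kept draw to come from source 1 with probability $\epsilon/(1/4+\epsilon)$. This tends to zero with $\epsilon$. At $\epsilon=1/4$, some finite history ending in this choice has positive probability. The probability of that history has a positive limit as $\epsilon\to0$, a contradiction.

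*Part 2.* The instances $(0.8,0.4)$ and $(0.4,0.8)$ both have margin above $1/10$. Fix a complete pilot history that has probability at least $\gamma>0$ under both. Let $R$ be the number of the first $T$ kept draws that the policy would take from source 1 after this history, if every kept label were 1. The law of $R$ depends only on the policy.

Add the probabilities, under the two instances, that the stream begins with $T$ ones. Exactness and the AM–GM inequality give
$$2\cdot2^{-T}\ \ge\ \gamma\,E\big[0.8^R\,0.4^{T-R}+0.4^R\,0.8^{T-R}\big]\ \ge\ 2\gamma\,(0.32)^{T/2}.$$
This fails for large $T$.

*Part 3.* Take the instance $(0.8,0.4)$. There are countably many finite histories. So for some history $h$, the event $H$ that $h$ occurs and no pilot draw follows it has positive probability.

Define a predictor of the stream as follows. Simulate the policy from $h$, feeding it the subsequent stream labels, and guess group $i$ whenever it chooses source $i$. Once the simulation requests a pilot draw, always guess group 1.

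Each guess is a fixed function of the earlier labels. By exactness, the frequency of correct guesses tends to $1/2$ almost surely. On $H$, however, each guess is the index of the source actually used. That index equals the label with conditional probability at least $0.6$. The strong law for bounded martingale differences makes the lower limit of the frequency at least $0.6$ on $H$, a contradiction. ∎

### A.2 Upper Bounds

If $\hat\mu$ is the average of $n$ i.i.d. vectors in the unit ball with mean $\mu$, then $E\|\hat\mu-\mu\|\le n^{-1/2}$. McDiarmid's inequality, with differences $2/n$, gives
$$P\big(\|\hat\mu-\mu\|>(1+z)/\sqrt n\big)\le e^{-z^2/2}\qquad(z\ge0). \tag{A.2}$$

**Lemma A.1 (Selection).** *Let $m(x)\ge\rho$. Let $c_\ell(X)$ be the probability that Select$(X,x)$ returns the cell $\ell$, and let $J$ be the number of columns it reads.*

1. *The weight $c_{(i,j)}(X)$ depends only on the columns before $j$.*
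2. *If $X\sim M$, then $P(J>n)\le2kn\,e^{-\beta n}$ for all $n\ge1$.*
3. *For $M$-almost every $X$,*
$$\sum_\ell c_\ell(X)=1,\qquad \sum_\ell c_\ell(X)X_\ell=x,\qquad \sum_jc_{(i,j)}(X)\ge\frac{\rho}{8k}\ \text{ for every } i.$$

**Proof.** Run the recursion forever, ignoring the instruction to return. Put $\xi_j=X_{I_j,j}-x$ and $v_j=\frac\rho4s_j+\xi_j$. Then $s_{j+1}=s_j+\alpha h_jv_j\in V$, and
$$h_{j+1}=h_j(1-b_j),\qquad\text{where } b_j=2\alpha\langle s_j,v_j\rangle+\alpha^2h_j\|v_j\|^2 .$$
If $\|s_j\|<1$, then $\|v_j\|\le9/4$ and $|b_j|\le5\alpha<1/2$. By induction, $0<h_j\le1$ for all $j$.

Let $W_1=1$, $W_{j+1}=W_j/(1+\lambda_j)$ and $a_j=W_j-W_{j+1}=\lambda_jW_{j+1}$. Given $X$ and the sequence $(I_j)$, the routine returns at column $j$ with probability $a_j$. Hence
$$c_{(i,j)}(X)=E\big[a_j\mathbf 1\{I_j=i\}\mid X\big],\qquad P(J>n)=E[W_{n+1}].$$
Both $a_j$ and $I_j$ are computed from the columns before $j$ and the routine's own randomness. This proves part 1.

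*Part 2.* Let $\mathcal F_j$ be generated by the columns before $j$ and by $I_1,\dots,I_{j-1}$. Let $\varepsilon_j=\max_i\|\hat\mu_{i,j}-\mu_i\|$.

The margin gives $\min_i\langle s_j,\mu_i-x\rangle\le-\rho\|s_j\|$. Choosing the row from estimated means loses at most $2\varepsilon_{j-1}\|s_j\|$. The uniform choice loses at most a further $\frac\rho8\cdot2\|s_j\|$ in expectation. Column $j$ is independent of $(\mathcal F_j,I_j)$, so
$$E[\langle s_j,v_j\rangle\mid\mathcal F_j]\le\tfrac\rho4\|s_j\|^2-\tfrac{3\rho}4\|s_j\|+2\varepsilon_{j-1}\le-\tfrac\rho2\|s_j\|^2+2\varepsilon_{j-1}.$$

Let $U_j=W_j/h_j$, so that $U_1=1$ and $U_{j+1}/U_j=(1+\lambda_j)^{-1}(1-b_j)^{-1}$. We have
$$(1-b_j)^{-1}\le1+b_j+2b_j^2\le1+2\alpha\langle s_j,v_j\rangle+56\alpha^2,\qquad (1+\lambda_j)^{-1}\le e^{-\lambda_j+\alpha^2}.$$
Since $57\alpha\le\rho/8$, it follows that
$$
\begin{aligned}
E[U_{j+1}/U_j\mid\mathcal F_j]&\le\exp\Big(-\alpha\rho\|s_j\|^2-\tfrac{\alpha\rho}4(1-\|s_j\|^2)+57\alpha^2+4\alpha\varepsilon_{j-1}\Big)\\
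&\le\exp\Big(-\tfrac{\alpha\rho}8+4\alpha\varepsilon_{j-1}\Big).
\end{aligned}
$$
Thus $U_{n+1}\exp\big(n\alpha\rho/8-4\alpha\sum_{j=0}^{n-1}\varepsilon_j\big)$ is a supermartingale with mean at most 1. Let $H_n$ be the event $\sum_{j=0}^{n-1}\varepsilon_j\le n\rho/64$. As $W_{n+1}\le U_{n+1}$,
$$E[W_{n+1}\mathbf 1_{H_n}]\le e^{-n\alpha\rho/16}\le e^{-\beta n}.$$

Put $z=\rho\sqrt n/320$, so that $z^2/2\ge\beta n$. If $z<1$, the claimed bound exceeds 1 and there is nothing to prove. Suppose $z\ge1$. By (A.2), with probability at least $1-kne^{-\beta n}$ we have $\varepsilon_j\le(1+z)/\sqrt j$ for all $1\le j<n$. Since $\varepsilon_0\le1$, this gives
$$\sum_{j=0}^{n-1}\varepsilon_j\le1+2(1+z)\sqrt n\le5z\sqrt n=\frac{n\rho}{64}.$$
So $P(H_n^c)\le kne^{-\beta n}$, and part 2 follows.

*Part 3.* By part 2 and monotonicity, $W_n\to0$ almost surely, so $\sum_ja_j=1$. Multiplying the recursion for $s_{j+1}$ by $W_{j+1}$ gives
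$$W_{j+1}s_{j+1}=W_js_j+\tfrac4\rho\,a_j\xi_j .$$
Therefore $\sum_{j\le n}a_j\xi_j=\frac\rho4W_{n+1}s_{n+1}\to0$. Taking expectations given $X$, with bounded convergence, proves the two identities.

Finally, given $X$ and $I_1,\dots,I_{j-1}$, the weight $a_j$ is fixed and $I_j=i$ has probability at least $\rho/(8k)$. Summing over $j$ proves the inequality. ∎

**Lemma A.2 (Reversal).** *Fix deterministic targets $x_1,\dots,x_T$ with margin at least $\rho$. Starting from $X^0\sim M$, perform $T$ replacement steps, producing tables $X^1,\dots,X^T$ and kept draws $Y_1,\dots,Y_T$. Let $X^+$ be the table whose row $i$ lists the entries overwritten in row $i$, most recent first, followed by new independent draws from $\nu_i$. Then each $X^t$ has law $M$, the table $X^+$ has law $M$, and*
$$E[Y_t\mid X^T,X^+,Y_{t+1},\dots,Y_T]=x_t\qquad(1\le t\le T).$$

**Proof.** Let $L_t$ be the cell selected at step $t$, and let $Z_t=X^{t-1}_{L_t}$ be the overwritten entry.

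*Step 1: one replacement is symmetric.* Suppose $X^{t-1}\sim M$. Fix a cell $\ell$ in row $i$, and write $w$ for the entries outside $\ell$ and $M_{-\ell}$ for their law. By part 1 of Lemma A.1, $c_\ell$ is a function of $w$ alone. On $\{L_t=\ell\}$, the joint law of $(w,Z_t,Y_t)$ is
$$c_\ell(w)\,M_{-\ell}(dw)\,\nu_i(dz)\,\nu_i(dy),$$
which is symmetric in $z$ and $y$. So $(X^{t-1},L_t,X^t)$ and $(X^t,L_t,X^{t-1})$ have the same law. By induction, every $X^t$ has law $M$.

*Step 2: the reversed path.* By the Markov property, the parts of the path before and after time $t$ are independent given $X^t$. By Step 1, the law of $(L_t,X^{t-1})$ given $X^t$ is that of one replacement step with target $x_t$. Hence
$$(X^T,L_T,X^{T-1},\dots,L_1,X^0)$$
is itself a replacement process started from $M$, with targets $x_T,\dots,x_1$. It inserts $Z_T,\dots,Z_1$ and overwrites $Y_T,\dots,Y_1$.

*Step 3: a property of the forward path.* Let $F$ be the table whose row $i$ lists the values inserted in row $i$, in order of insertion, followed by new independent draws from $\nu_i$. We claim that
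$$F\sim M\qquad\text{and}\qquad E[Z_t\mid X^0,F,Z_1,\dots,Z_{t-1}]=x_t. \tag{A.3}$$

To see this, construct the process in another way. Draw $F\sim M$ first, independently of $X^0$ and of the randomness in Select. Use $F_{i,n}$ as the $n$th kept draw from source $i$. The path then has the correct law. For each fixed sequence of cells, the event that this sequence is selected, and the resulting path, involve only a fixed initial segment of each row of $F$. Given the path, the unused entries are therefore independent with their original laws. So this construction gives the correct joint law of the path and $F$.

In this construction, $(X^0,F,L_1,\dots,L_{t-1})$ determines $X^{t-1}$ and $Z_1,\dots,Z_{t-1}$. Given these variables, $L_t$ has law $c(X^{t-1})$. The conditional mean of $Z_t$ is thus $\sum_\ell c_\ell(X^{t-1})X^{t-1}_\ell$. This equals $x_t$ almost surely by part 3 of Lemma A.1, which proves (A.3).

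*Step 4.* Apply (A.3) to the reversed process of Step 2. Its initial table is $X^T$, its table $F$ is $X^+$, and its overwritten entries are $Y_T,\dots,Y_1$. This gives the lemma. ∎

From now on, $X^{(t)}$ denotes the table that Algorithm 2 passes to Select for the $t$th kept draw, including its unrevealed entries.

**Lemma A.3 (Pilot count).** *Suppose that for every $t$, the target $x_t$ has margin at least $\rho$ and $X^{(t)}$ has law $M$ given $x_t$. Then $E[\tau-kN]\le\delta$.*

**Proof.** Put $N_r=2^rN$, so that epoch $r$ has $KN_r$ steps. Let $A_r$ be the event that some row starts epoch $r$ with fewer than $N_r$ revealed entries. The event $A_0$ is empty.

By Lemma A.1, each step selects row $i$ with conditional probability at least $\rho/(8k)$. For $r\ge1$, the size of stack $i$ at the end of epoch $r-1$ therefore dominates a binomial variable with mean at least $KN_{r-1}\rho/(8k)\ge2N_r$. The Chernoff bound gives $P(A_r)\le ke^{-N_r/4}$.

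Let $J_t$ be the number of columns read at step $t$. Each cell costs at most one pilot draw per epoch. Apart from the opening pilot, the number of pilot draws in epoch $r$ is thus at most
$$kN_r\mathbf 1_{A_r}+k\sum_{t\text{ in epoch }r}(J_t-N_r)_+ .$$
Using $ne^{-\beta n/2}\le1/\beta$ and $1-e^{-\beta/2}\ge\beta/4$, we get
$$E(J_t-N_r)_+\le\sum_{n\ge N_r}2kne^{-\beta n}\le8k\beta^{-2}e^{-\beta N_r/2}.$$
The expected cost of epoch $r$ is therefore at most
$$9k^2K\beta^{-2}N_re^{-\beta N_r/2}\le18k^2K\beta^{-3}q^{2^r},\qquad\text{where } q=e^{-\beta N/4}.$$
By the choice of $N$, we have $q\le\beta^3\delta/(36k^2K)\le1/2$. Since $\sum_{r\ge0}q^{2^r}\le2q$, the total is at most $\delta$. ∎

**Proof of Theorem 5.** By Lemma A.2 and induction over epochs, every $X^{(t)}$ has law $M$. So every call to Select ends almost surely, and Lemma A.3 gives the pilot bound.

We claim that for $s<t$,
$$E[Y_s\mid Y_{s+1},\dots,Y_{t-1},X^{(t)}]=x_s. \tag{A.4}$$
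If $s$ and $t$ lie in the same epoch, apply Lemma A.2 to the steps of that epoch up to $t-1$. Otherwise apply it to the whole epoch containing $s$. All later tables and kept draws are functions of that epoch's $X^+$ and of independent randomness, so (A.4) follows in this case too.

Now drop $X^{(t)}$ from the conditioning and let $t\to\infty$. The martingale convergence theorem gives the result. ∎

**Proof of Theorem 3.** Suppose first that the targets are deterministic. The mean of a label's indicator vector is its law. Applying (A.4) for $s=1,\dots,t-1$ therefore gives
$$P(Y_1=g_1,\dots,Y_{t-1}=g_{t-1}\mid X^{(t)})=\prod_{s<t}x_s(g_s). \tag{A.5}$$
So the labels are independent with the prescribed laws, and $X^{(t)}\sim M$ is independent of $Y_1,\dots,Y_{t-1}$.

For adaptive targets, fix labels $g_1,\dots,g_{t-1}$. Compare the adaptive run with the run that uses the deterministic targets $x_s(g_1,\dots,g_{s-1})$, $s\le t$, and the same randomness. The two runs agree until a label differs from this sequence. Hence the event $\{Y_s=g_s\text{ for all }s<t\}$ is the same in both runs, and on it they have the same table $X^{(t)}$.

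By (A.5), this event has the prescribed product probability, and given it $X^{(t)}$ has law $M$. The first fact, for all $t$, is the stated conditional law of the stream. The second is the hypothesis of Lemma A.3, which gives the pilot bound. The order of $kN$ follows from the definition of $N$. ∎

**Proof of Corollary 4.** We use an exponential drift argument in the style of Hajek (1982). The margin is 1-Lipschitz, so $m(x_t)\ge\rho$ and Theorem 3 applies.

Let $f(S)=(16/\rho^2+\|S\|^2)^{1/2}$ and $\Delta=f(S_{t+1})-f(S_t)$. Since $\|Y_{t+1}-x\|^2\le2$, we have $\Delta^2\le2$. Concavity of the square root gives
$$E[\Delta\mid Y_1,\dots,Y_t]\le\frac{1-\rho\|S_t\|}{f(S_t)}.$$
This is at most $-\rho/2$ when $\|S_t\|\ge4/\rho$, and at most $\rho/4$ otherwise.

Let $Q_t=e^{\rho f(S_t)/8}$, and use $e^u\le1+u+u^2$ for $|u|\le1$. The conditional mean of $Q_{t+1}/Q_t$ is at most $1-\rho^2/32$ in the first case. It is at most $1+\rho^2/16$ in the second case, where also $Q_t\le e^{1/\sqrt2}<7/3$. Thus
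$$E[Q_{t+1}]\le\Big(1-\frac{\rho^2}{32}\Big)E[Q_t]+\frac{7\rho^2}{32}.$$
By induction $E[Q_t]\le7$, and Markov's inequality finishes the proof. ∎

**Proof of Theorem 6.** Reserve an infinite i.i.d. sequence from each source for the test. Let $G$ be the event that for every $r$ and $i$, the average of the first $2^r$ of these draws is within $B_r$ of $\mu_i$. By (A.2),
$$P(G^c)\le\sum_{r\ge1}\delta\,2^{-r-1}=\delta/2.$$

On $G$ we have $|\hat m_r-m|\le B_r$ for all $r$, so the report is correct. The test stops no later than the first $r$ with $3B_r<|m|$. At that point $2^r=O\big(m^{-2}\log(k/(|m|\delta))\big)$.

If $m>0$, then on $G$ the chosen parameter satisfies
$$B_r<\rho\le m\le\rho+2B_r<3\rho.$$
Algorithm 2 uses draws independent of the test, so Theorem 3 applies conditionally on every outcome in $G$. It gives an exact stream and an opening pilot of the stated order. By Markov's inequality, any later pilot draw occurs with conditional probability at most $\delta/2$. ∎
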